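# Decentralized Proportional Load Balancing with General Utilities: Convergence and Sharp Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** The processor-sharing load balancer of Anselmi and Walton moves packets toward the routes on which they complete fastest. They analyze its fluid model on proportionally fair networks and give no rate of convergence. We study the same fluid model on any network whose bandwidth allocation maximizes increasing, strictly concave, differentiable utilities, one for each source-destination pair. From every initial state with packets on all routes, we prove that the source-destination throughputs converge to the multipath optimum. The rate per packet also converges on every route, including the routes that empty. Suppose further that the utilities are $C^3$, with negative second derivative and infinite slope at zero, as all weighted $\alpha$-fair utilities are. Then packet counts and route flows converge with error $O(1/t)$, and the utility gap is $O(1/t^2)$. Convergence is exponential if the optimum is strictly complementary on routes. On every other instance, both exponents are best possible.

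**Key words.** Multipath routing, load balancing, network utility maximization, $\alpha$-fairness, rate of convergence.

**AMS subject classifications.** 68M10, 90B18, 34D05

## 1. Introduction

Consider a network with links $j\in\mathcal J$ of capacities $C_j$ and with routes $r\in\mathcal R$, where route $r$ serves the source-destination pair $s(r)\in\mathcal S$. When $n_r$ packets circulate on route $r$, a standard model [8, 12] takes the route throughputs $\Lambda_r$ to solve the *single-path utility optimization*

$$
\max_{\Lambda\ge0}\ \sum_{r\in\mathcal R} n_rU_{s(r)}\Big(\frac{\Lambda_r}{n_r}\Big)\quad\text{subject to}\quad\sum_{r:j\in r}\Lambda_r\le C_j,\quad j\in\mathcal J. \tag{1.1}
$$

The utilities describe the protocol that the network runs. A host that owns $w_s$ packets cannot change this protocol, but it can choose how to spread its packets over its routes. One would like these local choices to produce a solution of the *multipath utility optimization*

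$$
\max_{\Lambda\ge0}\ \sum_{s\in\mathcal S} w_sU_s\Big(\frac{\Gamma_s}{w_s}\Big)\quad\text{subject to}\quad\Gamma_s=\sum_{r\in s}\Lambda_r,\qquad\sum_{r:j\in r}\Lambda_r\le C_j. \tag{1.2}
$$

Anselmi and Walton [1] proposed a rule for this purpose, the Processor Sharing Load Balancer (PSLB). It needs no knowledge of the utilities, so it can be run on any network of the form (1.1). We ask whether it then solves (1.2), and how fast.

### 1.1. Related work

The closest result is the main theorem of [1], Theorem 4.2 there. It states that the throughputs of the PSLB fluid model converge to the optimum of (1.2) when every $U_s$ is the logarithm. It gives no rate and does not assert that individual route flows converge. Theorem 4.4 of [1] reaches other objectives with a modified balancer. There the network is still proportionally fair, and $\Gamma U_s'(\Gamma)$ must be increasing. We study only the unmodified balancer, for which we know of no later analysis.

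Multipath congestion controllers such as [5, 9, 11] solve problems like (1.2) by redesigning the rate control itself. Key, Massoulié and Towsley [10] show that, without round-trip-time bias, path-selection equilibria of uncoordinated connections maximize welfare, and they study path reselection. Yun and Proutiere [16] bound the proportionally fair welfare gap of a local-search rule on parallel servers by $O(1/t)$ plus a finite-population term.

PSLB is also an imitative dynamic in a potential game [14]. Global results for such dynamics [4, 17] concern a single population with imitation rates that are regular up to the boundary of the simplex. That regularity fails here. For the related Physarum dynamics with a nonlinear response, convergence to the optimum is proved in [3, 7] for isolated rest points, and [7] also assumes a linear lower bound on the response. A distinction between exponential and $1/t$ convergence is known for the Arimoto–Blahut algorithm [13].

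### 1.2. Our Contribution

We keep the fluid model of [1], including its separation of time scales, and assume that every route starts with some packets.

* Theorem 4.2 replaces the logarithm by arbitrary increasing, strictly concave, differentiable utilities. It assumes nothing about the topology, or about uniqueness of optimal flows or link prices.
* Theorem 4.3 concerns smooth utilities with negative second derivative and infinite slope at zero. It shows that the whole state converges and determines the order of convergence on every instance. This goes beyond [1] even for the logarithm.

The main difficulty is at the boundary of the state space. The optimum of every subnetwork is a rest point, and rest points can form continua. Near them, the rates of the nearly empty routes depend on the ratios of their packet counts. One must exclude that these routes take turns to grow while all of them die out. We sort the routes by size and prove, by induction on $k$, that the growth rate of the $k$th largest converges. At each step, the routes below the $k$ largest asymptotically solve a reduced optimization, and a nonlinear mean of their growth rates is monotone.

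We borrow several tools. They are Hoffman's error bound [6], the use of Lyapunov functions with finitely many critical values for perturbed flows [2], and the relative entropy argument familiar from replicator dynamics [14]. The weights in Lemma 5.8 are in the spirit of layered least squares [15].

Sections 2 and 3 describe the network and the balancer. Section 4 states the results and Section 5 proves them. Three technical lemmas are proved in Section 6, after the references.

## 2. Multipath Utility Optimization

The sets $\mathcal J$ and $\mathcal R$ are finite, and $\mathcal S$ is a partition of $\mathcal R$. Every route uses at least one link, and all $C_j$ and $w_s$ are positive. Let $A$ be the link-route incidence matrix, and put

$$
\mathcal C=\{\Lambda\ge0:A\Lambda\le C\},\qquad \mathcal N=\Big\{n\ge0:\sum_{r\in s}n_r=w_s,\ s\in\mathcal S\Big\}.
$$

A quantity defined for a source-destination is also attached to its routes. For example, $U_r=U_{s(r)}$.

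### 2.1. Utility functions

We use two assumptions.

**(U)** Each $U_s:(0,\infty)\to\mathbb R$ is increasing, strictly concave and differentiable.

**(U+)** In addition, each $U_s$ is $C^3$, with $U_s''<0$ and $U_s'(0)=\infty$.

Values at $0$ and $\infty$ are understood as limits. Every weighted $\alpha$-fair utility with $0<\alpha<\infty$ satisfies (U+), and $\alpha$ may depend on $s$. Assumption (U) also admits utilities such as $\arctan y$, under which a source can receive no bandwidth.

Under (U), problem (1.1) has a unique solution $\Lambda(n)$ for each strictly positive $n\in\mathcal N$. We denote its value by $F(n)$ and put $\Gamma_s(n)=\sum_{r\in s}\Lambda_r(n)$. Problem (1.2) has value $F^*$ and a unique optimal $\Gamma^*$, although it may have many optimal $\Lambda$. Let

$$
y_s^*=\Gamma_s^*/w_s,\qquad p_s^*=U_s'(y_s^*).
$$

### 2.2. Strict complementarity

Assume (U+). Let $\mathcal R^*$ be the set of routes that carry positive flow in some solution of (1.2). A vector $q\ge0$ is an *optimal link price* if

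$$
(A^\top q)_r\ge p_r^*\quad\text{for all }r,\qquad C\cdot q=\sum_sp_s^*\Gamma_s^*. \tag{2.1}
$$

These are the Lagrange multipliers of (1.2), and the inequality in (2.1) is an equality on $\mathcal R^*$. We call (1.2) *strictly complementary* if some optimal link price makes it strict on every route outside $\mathcal R^*$.

## 3. Processor Sharing Load Balancing

Under PSLB, a completion on route $r$ causes the host to add a packet to $r$ and to delete one of its packets, chosen uniformly at random.

### 3.1. Differential Equation Model

The fluid model of [1] assumes that the network settles at $\Lambda(n)$ between updates. It reads

$$
\dot n_r=\Lambda_r(n)-\Gamma_s(n)\frac{n_r}{w_s}=n_r(y_r-\bar y_s),\qquad r\in s, \tag{3.1}
$$

where $y_r=\Lambda_r/n_r$ is the rate per packet on route $r$ and $\bar y_s=\Gamma_s/w_s$ is its average over $s$.

A *fluid solution* is a strictly positive solution $n:[0,\infty)\to\mathcal N$ of (3.1). One exists from every strictly positive initial state, by Peano's theorem. Indeed, $\Lambda(n)$ is continuous (Lemma 5.1) and $\dot n_r/n_r$ is bounded below. Our results hold for every fluid solution, so uniqueness is not needed.

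### 3.2. An example

Take two unit links, logarithmic utilities and $w_1=w_2=1$. Source 1 has one route through each link, and source 2 uses only link 2. If $z\in(0,1)$ is the number of packets that source 1 places on link 2, then

$$
\dot z=-\frac{2z^2}{1+z},\qquad \Gamma_1=1+\frac z{1+z},\qquad\Gamma^*=(1,1).
$$

Hence $\Gamma_1-\Gamma_1^*\sim1/(2t)$. The rate per packet on link 1 is $1/(1-z)$, which is unbounded near the boundary.

If empty routes receive no flow, as in [1], then $z=1$ is a rest point with throughputs $(1/2,1/2)$. So positivity of the initial state cannot be dropped. This rest point also satisfies $n_r/w_s=\Lambda_r/\Gamma_s$, the condition used in [1] to identify limit points as optimal. We therefore do not rely on that step.

## 4. Main Convergence Results

### 4.1. Convergence for General Utilities

Let $\phi_s(y)=U_s(y)-yU_s'(y)$. This function is continuous and strictly increasing.

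**Theorem 4.1.** *Assume (U). Along every fluid solution, $F\le\sum_sw_sU_s(\bar y_s)\le F^*$ and*

$$
\dot F=\sum_{r}n_r(y_r-\bar y_r)\big(\phi_r(y_r)-\phi_r(\bar y_r)\big)\ge0. \tag{4.1}
$$

For the logarithm, (4.1) is the symmetric relative entropy identity of [1, Theorem 4.1]. It does not exclude convergence to the optimum of a subnetwork. Our main result does.

**Theorem 4.2.** *Assume (U). For every fluid solution,*

$$
\Gamma(n(t))\xrightarrow[t\to\infty]{}\Gamma^*.
$$

*Moreover, for every route $r$, the rate $y_r(t)$ converges to a limit $y_r^\infty\le y_r^*$, and $t^{-1}\log n_r(t)\to y_r^\infty-y_r^*$.*

### 4.2. Rates of Convergence

Define the utility gap by $\operatorname{gap}(t)=F^*-\sum_sw_sU_s(\bar y_s(t))$.

**Theorem 4.3.** *Assume (U+). For every fluid solution there is a solution $\Lambda^\infty$ of (1.2) such that, with $n_r^\infty=\Lambda_r^\infty/y_r^*$, the following hold.*

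*a) We have*

$$
|n(t)-n^\infty|+|\Lambda(n(t))-\Lambda^\infty|=O(1/t),\qquad\operatorname{gap}(t)=O(1/t^2).
$$

*b) If (1.2) is strictly complementary, these quantities are $O(e^{-ct})$ for some $c>0$.*

*c) If it is not, then*

$$
\limsup_{t\to\infty}t\,|\Gamma(n(t))-\Gamma^*|>0,\qquad\limsup_{t\to\infty}t^2\operatorname{gap}(t)>0.
$$

The constants may depend on the network, the utilities and the initial state.

## 5. Proofs of Main Results

Fix a fluid solution. The positive constants $K$ and $c$ may change from line to line, and *late* means at all sufficiently large times.

We use Hoffman's bound [6] in the following form. For every matrix $H$ there is $K$ such that, whenever the set $\{z:Hz\le d\}$ is nonempty, its distance from any point $z'$ is at most $K|(Hz'-d)^+|$. The constant does not depend on $d$.

### 5.1. Proof of Theorem 4.1 and Theorem 4.2

Call $p_r=U_r'(y_r)$ the *price* of route $r$, and let $\sigma(p)=\max_{\Lambda\in\mathcal C}p\cdot\Lambda$. The function $\sigma$ is a maximum of finitely many linear functions.

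**Lemma 5.1.** *Let $n\in\mathcal N$ be strictly positive.*

*a) There is $q\ge0$, supported on saturated links, such that $p_r\le(A^\top q)_r$, with equality if $\Lambda_r>0$. Consequently $p\cdot\Lambda=\sigma(p)=C\cdot q$, and every route contains a saturated link.*

*b) The vectors $p$ and $q$ are bounded uniformly in $n$, and $\Lambda$ and $p$ are continuous in $n$.*

*c) $F$ is differentiable along $\mathcal N$, with gradient $(\phi_r(y_r))_r$.*

The proof is in Section 6.

*Proof of Theorem 4.1.* The bounds follow from Jensen's inequality and feasibility. By Lemma 5.1c, $\dot F=\sum_r\dot n_r\phi_r(y_r)$. Since $\sum_{r\in s}\dot n_r=0$, we may subtract $\phi_r(\bar y_r)$ in each term. ∎

By Lemma 5.1b there are constants $y_s^-\ge0$ such that $y_r\ge y_r^-$ always and $p_s^+:=U_s'(y_s^-)<\infty$. Put $p_s^-=U_s'(\infty)$. Prices then lie in the box

$$
B=\prod_r[p_r^-,p_r^+].
$$

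Let $D_s:(p_s^-,p_s^+]\to[y_s^-,\infty)$ be the inverse of $U_s'$, and let

$$
\psi_s(p)=\sup_{y>0}\{U_s(y)-py\},\qquad p\in[p_s^-,p_s^+].
$$

This function is continuous with values in $(-\infty,\infty]$. For $p>p_s^-$ it is finite, with derivative $-D_s(p)$. Thus it is strictly convex and strictly decreasing, and its slope tends to $-\infty$ at $p_s^-$. Also $\psi_s(U_s'(y))=\phi_s(y)$.

We first show that the throughputs have a limit, without yet identifying it.

**Lemma 5.2.** *Each $\bar y_s(t)$ converges to a limit $\bar y_s^\infty$, and*

$$
\sigma(p(t))\to\kappa:=\sum_sw_s\bar y_s^\infty U_s'(\bar y_s^\infty).
$$

*If $t_i\to\infty$ and $n_r(t_i)$ is bounded away from zero, then $y_r(t_i)\to\bar y_r^\infty$.*

*Proof.* The averages $\bar y_s$ are bounded. So (4.1) gives, for each $\epsilon>0$, a constant $K_\epsilon$ with $|\dot n_r|\le\epsilon w_r+K_\epsilon\dot F$. Since $\dot F$ is integrable, $\int_t^{t+1}|\dot n|\to0$.

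Suppose that $(n,\Lambda,p)(t_i)\to(\hat n,\hat\Lambda,\hat p)$, where $t_i\to\infty$. Choose $t_i'\in[t_i,t_i+1]$ with $\dot n(t_i')\to0$. Along a subsequence, $(n,\Lambda,p)(t_i')\to(\hat n,\Lambda',p')$, and (3.1) gives $\Lambda_r'=\hat n_r\Gamma_s'/w_s$ for $r\in s$. Since $\hat p\cdot\hat\Lambda=\sigma(\hat p)$ and $p'\cdot\Lambda'=\sigma(p')$,

$$
\sum_r(\hat\Lambda_r-\Lambda_r')(\hat p_r-p_r')\ge0. \tag{5.1}
$$

If $\hat n_r>0$, the $r$th term is negative unless $\hat\Lambda_r=\Lambda_r'$, because $U_r'$ is strictly decreasing. If $\hat n_r=0$, then $\Lambda_r'=0$, and either $\hat\Lambda_r=0$ or $\hat p_r=p_r^-$. So that term is nonpositive too.

It follows that $\hat\Lambda=\Lambda'$ on the support of $\hat n$, and that $\hat\Lambda\ge\Lambda'$ everywhere. Every route contains a link saturated by $\Lambda'$, so $\hat\Lambda=\Lambda'$.

Thus $\hat\Lambda_r=\hat n_r\hat\Gamma_s/w_s$ for all $r$, and $\hat p_r=U_s'(\hat\Gamma_s/w_s)$ whenever $\hat n_r>0$. Together with $\hat p\cdot\hat\Lambda=\sigma(\hat p)$, this is the optimality condition for (1.2) restricted to the support of $\hat n$. That support therefore determines $\hat\Gamma$.

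The bounded continuous function $\Gamma(t)$ has finitely many limit points, so it converges. The other claims follow from the description of $(\hat\Lambda,\hat p)$. ∎

Put $\xi_r=y_r-\bar y_r^\infty$. Then

$$
\frac d{dt}\log n_r=\xi_r+o(1),\qquad\frac d{dt}\log n_r\ge-K. \tag{5.2}
$$

Let $n_{(1)}\ge n_{(2)}\ge\cdots$ be the sorted packet counts. We prove the following statement for every $k$.

**(H$_k$)** There is $\ell_k\in\mathbb R$ such that $\xi_r(t_i)\to\ell_k$ whenever $t_i\to\infty$ and $n_r(t_i)/n_{(k)}(t_i)$ is bounded away from $0$ and $\infty$.

Lemma 5.2 gives (H$_1$), with $\ell_1=0$. Until the end of Lemma 5.6, fix $k<|\mathcal R|$ and assume (H$_1$), …, (H$_k$).

A *top set* at time $t$ is a set $I$ of $k$ routes with the largest packet counts. A *tie time* is a time at which $n_{(k)}=n_{(k+1)}$. Away from tie times, the top set is unique and locally constant.

For $r\in I$, the number $\xi_r(t)$ is within $o(1)$ of $\{\ell_1,\dots,\ell_k\}$. Let $\hat\xi_r$ be the nearest element of this set, and call $(I,\hat\xi)$ a *configuration* at time $t$. By continuity, $\hat\xi$ is constant on any late interval on which $I$ remains a top set. There are finitely many configurations, so we need only consider those that occur at arbitrarily large times.

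For such a configuration, define the polytope

$$
\mathcal P=\{p\in B:\ \sigma(p)\le\kappa,\quad p_r=U_r'(\bar y_r^\infty+\hat\xi_r)\text{ for }r\in I\}.
$$

It contains all limit points of $p(t)$ along times with this configuration. Split the routes outside $I$ into

$$
Z=\{r:p_r=p_r^-\text{ for all }p\in\mathcal P\},\qquad T=\mathcal R\setminus(I\cup Z),
$$

and put $M(t)=\sum_{r\in T}n_r(t)$. Along times with this configuration, $y_r\to\infty$ for $r\in Z$. By convexity, the set

$$
\mathcal P^\circ=\{p\in\mathcal P:p_r>p_r^-\text{ for all }r\in T\}
$$

is nonempty.

**Lemma 5.3.** *Let $t_i\to\infty$ be times with a given configuration.*

*a) For every $p'\in\mathcal P$ there are $p^i\in B$ with $p^i\to p'$ and*

$$
\sum_{r\in T}\Lambda_r(t_i)\big(p_r^i-p_r(t_i)\big)\le0. \tag{5.3}
$$

*b) At all late times with this configuration, $\sum_{r\in T}\Lambda_r\le KM$.*

*c) The set $T$ is nonempty, and $n_r(t_i)/M(t_i)\to0$ for $r\in Z$.*

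*Proof.* a) Consider the linear system

$$
p\in B,\qquad\sigma(p)\le\sigma(p(t_i)),\qquad p_r=p_r(t_i)\ \text{ for }r\in I\cup Z.
$$

Its matrix does not depend on $i$. It is solved by $p(t_i)$, and $p'$ violates it by $o(1)$. Hoffman's bound gives solutions $p^i\to p'$. They satisfy

$$
p^i\cdot\Lambda(t_i)\le\sigma(p^i)\le p(t_i)\cdot\Lambda(t_i),
$$

and the terms indexed by $I\cup Z$ cancel.

b) Fix $p'\in\mathcal P^\circ$ and $\delta>0$ with $p_r'\ge p_r^-+3\delta$ on $T$. For large $i$, a route with $p_r(t_i)\le p_r^-+\delta$ contributes at least $\delta\Lambda_r$ to (5.3). Any other route has $\Lambda_r\le n_rD_r(p_r^-+\delta)$ and contributes at least $-p_r^+\Lambda_r$. This proves the bound for large $i$, with $K$ independent of the sequence. It therefore holds at all late times with this configuration.

c) Otherwise there are $r\in Z$ and $\epsilon\in(0,1)$ with $n_r(t_i)\ge\epsilon M(t_i)$ along a subsequence. Follow the solution from $t_i$ for as long as $I$ remains a top set. On this interval $\dot M\le KM$ by b), while $\dot n_r\ge(K+1)n_r$ if $i$ is large.

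Since $n_r$ is bounded, the interval ends at a finite tie time $t_i'$, and $n_r(t_i')\ge\epsilon M(t_i')$. At that time some route outside $I$ has size $n_{(k)}$. Whether that route lies in $Z$ or in $T$, some route of $Z$ has size between $\epsilon n_{(k)}$ and $n_{(k)}$. Its rate per packet tends to infinity, contradicting (H$_k$). ∎

In particular, at late times,

$$
n_{(k+1)}\le M\le|\mathcal R|\,n_{(k+1)},\qquad -Kn_r\le\dot n_r\le KM\quad\text{for }r\in T. \tag{5.4}
$$

We now introduce the reduced optimization. For $m\in\mathbb R_+^T\setminus\{0\}$, let

$$
G(m)=\min_{p\in\mathcal P}\sum_{r:m_r>0}m_r\psi_r(p_r). \tag{5.5}
$$

**Lemma 5.4.** *If $m_r>0$, all minimizers in (5.5) have the same $r$th coordinate $P_r(m)$, and $P_r(m)>p_r^-$. Put $\Xi_r(m)=D_r(P_r(m))-\bar y_r^\infty$.*

*a) $G$ is continuous, and $\Xi_r$ is continuous on $\{m_r>0\}$. On the set of vectors with a given support, $G$ is differentiable, with partial derivatives $\psi_r(P_r(m))$.*

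*b) If $t_i\to\infty$ have the given configuration and $n_T(t_i)/M(t_i)\to m$, then $\xi_r(t_i)\to\Xi_r(m)$ whenever $m_r>0$.*

The proof is in Section 6.

Let $h_r(a)=\phi_r(\bar y_r^\infty+a)$ for $a\ge y_r^--\bar y_r^\infty$, and continue $h_r$ to the left with slope one. Then $h_r$ is continuous and strictly increasing on $\mathbb R$, and

$$
G(m)=\sum_{r:m_r>0}m_rh_r(\Xi_r(m)).
$$

Define the *mean growth rate* $\lambda(m)$ as the unique solution of

$$
\sum_rm_rh_r(\lambda(m))=G(m).
$$

It is continuous in $m$. Like $\Xi_r$, it is unchanged when $m$ is rescaled.

Call $m$ *stationary* if $\Xi_r(m)=\lambda(m)$ whenever $m_r>0$, and then call $\lambda(m)$ a *stationary value*. There are finitely many stationary values. Indeed, suppose that stationary vectors $m,m'$ have the same support and $\lambda(m)<\lambda(m')$. Then $\psi_r(P_r(m))<\psi_r(P_r(m'))$ throughout that support, which contradicts minimality in (5.5) for $m'$.

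The next lemma is the monotonicity property on which the induction rests.

**Lemma 5.5.** *Let $\tau>0$ and $t_i\to\infty$, and suppose that a given configuration holds on $[t_i,t_i+\tau]$. Along a subsequence, $n_T(t_i+u)/M(t_i)$ converges uniformly on $[0,\tau]$ to a function $m(u)\ne0$. We have $\lambda(m(\tau))\ge\lambda(m(0))$, with equality only if $m(0)$ is stationary.*

*Proof.* The subsequence exists by (5.4) and the Arzelà–Ascoli theorem. Also $m_r(u')\ge e^{-K(u'-u)}m_r(u)$ for $u'\ge u$, so the support of $m(u)$ can only grow. Hence, apart from finitely many points, $[0,\tau]$ is a union of open intervals on which the support is constant. On each of them, (5.2) and Lemma 5.4b give $\dot m_r=m_r\Xi_r(m)$ for $r$ in the support.

Let $a=\lambda(m(0))$ and

$$
g(u)=G(m(u))-\sum_rm_r(u)h_r(a)=\sum_{r:m_r>0}m_r\big(h_r(\Xi_r)-h_r(a)\big).
$$

On each of the open intervals, Lemma 5.4a gives

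$$
\frac d{du}\big(e^{-au}g(u)\big)=e^{-au}\sum_{r:m_r>0}m_r(\Xi_r-a)\big(h_r(\Xi_r)-h_r(a)\big)\ge0. \tag{5.6}
$$

The function $g$ is continuous and $g(0)=0$. So $g(\tau)\ge0$, which means that $\lambda(m(\tau))\ge a$.

In the case of equality, every term of (5.6) vanishes. Letting $u\downarrow0$ gives $\Xi_r(m(0))=a$ whenever $m_r(0)>0$. ∎

**Lemma 5.6.** *Statement (H$_{k+1}$) holds.*

*Proof.* Write $\lambda(t)$ for $\lambda(n_T(t))$, computed in a configuration at time $t$. At tie times, what follows applies to every choice of configuration. The function $\lambda(t)$ is bounded. We repeatedly pass to subsequences with a fixed configuration.

*Step 1. If $t_i\to\infty$ and $n_{(k+1)}(t_i)/n_{(k)}(t_i)$ is bounded away from zero, then $\lambda(t_i)\to\ell_k$.*

We may assume that $n_T(t_i)/M(t_i)\to m$. Every route with $m_r>0$ is comparable in size to $n_{(k)}$. By (H$_k$) and Lemma 5.4b, it has $\Xi_r(m)=\ell_k$. Hence $\lambda(m)=\ell_k$.

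*Step 2. If $t_i\to\infty$ and one configuration holds throughout $[t_i,t_i']$, then $\liminf(\lambda(t_i')-\lambda(t_i))\ge0$.*

Otherwise we may assume that $\lambda(t_i)\to a_1$ and $\lambda(t_i')\to a_2<a_1$. Choose $a\in(a_2,a_1)$ that is not a stationary value. Let $u_i$ be the last time in $[t_i,t_i']$ at which $\lambda=a$.

By (5.4), $n_T/M$ is Lipschitz in time with a uniform constant, and $\lambda$ is uniformly continuous on the simplex. So $t_i'-u_i\ge\tau$ for some fixed $\tau>0$. Lemma 5.5 on $[u_i,u_i+\tau]$ produces a limit with $\lambda(m(0))=a\ge\lambda(m(\tau))$. Then $a$ is a stationary value, a contradiction.

*Step 3. The function $\lambda(t)$ converges.*

If the tie times are bounded, the configuration is eventually constant, and Step 2 gives convergence. Otherwise, every late time that is not a tie time lies between two consecutive tie times. One configuration holds on the closed interval between them. Steps 1 and 2 then give $\lambda(t)\to\ell_k$. In either case, call the limit $\ell_{k+1}$.

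*Step 4. Conclusion.*

Let $t_i\to\infty$ and let $n_r(t_i)$ be comparable to $n_{(k+1)}(t_i)$. We may assume that $n_{(k+1)}(t_i)/n_{(k)}(t_i)$ converges. If its limit is positive, then $\xi_r(t_i)\to\ell_k$ by (H$_k$), and $\ell_k=\ell_{k+1}$ by Step 1.

Suppose that its limit is zero. For large $i$ we have $r\notin I$, and $r\notin Z$ by Lemma 5.3c. While $I$ remains a top set, $M$ grows at a bounded exponential rate and $n_{(k)}$ decays at a bounded exponential rate. By (5.4), there is thus no tie time in $[t_i,t_i+1]$ for large $i$.

Apply Lemma 5.5 with $\tau=1$. By Step 3, $\lambda(m(0))=\lambda(m(1))=\ell_{k+1}$, so $m(0)$ is stationary. Since $m_r(0)>0$, Lemma 5.4b gives $\xi_r(t_i)\to\ell_{k+1}$. ∎

*Proof of Theorem 4.2.* By induction, (H$_k$) holds for every $k$. Each continuous function $\xi_r(t)$ therefore approaches the finite set $\{\ell_1,\dots,\ell_{|\mathcal R|}\}$, and so converges. By (5.2), its limit is also that of $t^{-1}\log n_r(t)$. This limit is nonpositive because $n_r$ is bounded.

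Hence $y_r(t)\to y_r^\infty\le\bar y_r^\infty$, and $p(t)$ has a limit $p^\infty$ with $p_r^\infty\ge U_r'(\bar y_r^\infty)$. For any $\Lambda'\in\mathcal C$ with source-destination totals $\Gamma'$,

$$
\sum_sU_s'(\bar y_s^\infty)\Gamma_s'\le p^\infty\cdot\Lambda'\le\sigma(p^\infty)=\kappa=\sum_sU_s'(\bar y_s^\infty)\,w_s\bar y_s^\infty.
$$

This is the first-order optimality condition for the concave problem (1.2) at the feasible point $(w_s\bar y_s^\infty)_s$. Therefore $\bar y^\infty=y^*$. ∎

### 5.2. Proof of Theorem 4.3

Assume (U+). By Lemma 5.1 and Theorem 4.2, all $y_r(t)$ stay in a compact subset of $(0,\infty)$. Put

$$
x_r=y_r-\bar y_r,\qquad\pi=p-p^\infty,\qquad\Delta=F^*-F,\qquad\mathcal E=\{r:y_r^\infty=y_r^*\}.
$$

Theorem 4.1 gives $0\le\operatorname{gap}\le\Delta$ and $\dot F\ge c\sum_rn_rx_r^2$. By Theorem 4.2, there is $\gamma>0$ such that

$$
n_{r'}(t)\le Ke^{-2\gamma t}n_r(t)\qquad\text{for }r\in\mathcal E,\ r'\notin\mathcal E. \tag{5.7}
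$$

Hence $\Delta=\sum_rn_r(U_r(y_r^*)-U_r(y_r))\to0$.

Let $J(t)$ be the set of saturated links. Every set that occurs as $J(t)$ at a late time recurs at arbitrarily large times. Take limits in Lemma 5.1a along those times. For every late $t$, this gives a vector $q^\infty\ge0$ supported on $J(t)$ with

$$
p^\infty=A^\top q^\infty,\qquad p^\infty\cdot\Lambda(t)=C\cdot q^\infty=\kappa. \tag{5.8}
$$

This $q^\infty$ is an optimal link price, so $\mathcal R^*\subset\mathcal E$.

Finally, let $\mathcal N^*=\{n\in\mathcal N:(n_ry_r^*)_r\in\mathcal C\}$. The solutions of (1.2) are exactly the vectors $(n_r^*y_r^*)_r$ with $n^*\in\mathcal N^*$. For $n^*\in\mathcal N^*$, define

$$
V(t)=\sum_ra_rn_r^*\log\frac{n_r^*}{n_r(t)},\qquad a_s=\phi_s'(y_s^*)=y_s^*|U_s''(y_s^*)|.
$$

**Lemma 5.7.** *For every $n^*\in\mathcal N^*$,*

$$
|\Gamma-\Gamma^*|+\max_r|\Lambda_r-n_ry_r^*|+\operatorname{dist}(n,\mathcal N^*)\le K\sqrt\Delta, \tag{5.9}
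$$

$$
\Delta\le\sum_r(n_r^*-n_r)\big(\phi_r(y_r)-\phi_r(\bar y_r)\big), \tag{5.10}
$$

$$
\dot V\le-\tfrac12\Delta+K\sum_r(n_r^*+n_r)x_r^2. \tag{5.11}
$$

*Moreover, $n(t)$ converges to some $n^\infty\in\mathcal N^*$, and $\Delta$ is integrable.*

*Proof.* Strong concavity on compact sets gives

$$
F\le F^*+\sum_sp_s^*(\Gamma_s-\Gamma_s^*)-c\sum_rn_r(y_r-y_r^*)^2.
$$

The middle term is nonpositive by optimality of $\Gamma^*$. This bounds the first two terms of (5.9). Since $\Lambda\in\mathcal C$, Hoffman's bound then controls the third.

Let $\Lambda_r^*=n_r^*y_r^*$. By concavity, $n_r^*U_r(y_r^*)\le n_r^*\phi_r(y_r)+p_r\Lambda_r^*$. Sum over $r$, and use

$$
p\cdot\Lambda^*\le p\cdot\Lambda=F-\sum_rn_r\phi_r(y_r).
$$

Since $n^*-n$ sums to zero on each $s$, we obtain (5.10).

Next, $\dot V=-\sum_ra_r(n_r^*-n_r)x_r$. Taylor's theorem and (5.9) give

$$
|\phi_r(y_r)-\phi_r(\bar y_r)-a_rx_r|\le K|x_r|\big(|x_r|+\sqrt\Delta\big).
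$$

Substituting in (5.10) and using Young's inequality gives (5.11).

Now take $n^*$ to be a limit point of $n(t)$. It belongs to $\mathcal N^*$ by (5.9). The function $V$ is a positive combination of relative entropies. By Pinsker's inequality, $n_r\ge n_r^*/2$ for all $r$ whenever $V$ is small enough. At such times, (5.11) gives

$$
\frac d{dt}(V+K_1\Delta)\le-\tfrac12\Delta
$$

for a constant $K_1$. The function $V+K_1\Delta$ tends to zero along a sequence of times. Hence it eventually stays small and decreases to zero. Both remaining claims follow. ∎

For the rate, we must control $x_r$ on routes of $\mathcal E$ even if they are nearly empty. The identity (4.1) cannot do this, because it weights route $r$ by $n_r$. The next estimate has no such weights.

**Lemma 5.8.** *Let $\varepsilon(t)=|\Gamma(t)-\Gamma^*|+e^{-\gamma t}$. For $t\ge1$,*

$$
\sum_{r\in\mathcal E}\pi_r(t)^2\le K\int_0^te^{-c(t-u)}\varepsilon(u)^2\,du.
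$$

The proof is in Section 6. We also note that

$$
|x_r|\le K(|\pi_r|+\varepsilon)\qquad\text{for }r\in\mathcal E. \tag{5.12}
$$

*Proof of Theorem 4.3.* We proceed in four steps.

*Step 1. Strict complementarity holds if and only if $\mathcal E=\mathcal R^*$.*

If $\mathcal E=\mathcal R^*$, the price $q^\infty$ in (5.8) has the required property. Conversely, let $q$ be any optimal link price and put $p'=A^\top q$. By (5.8), $p'\cdot\Lambda(t)\le\kappa=p^\infty\cdot\Lambda(t)$ at late times. Therefore

$$
\sum_{r\in\mathcal E}n_ry_r(p_r'-p_r^*)\le K\sum_{r\notin\mathcal E}n_r.
$$

Every term on the left is nonnegative, so (5.7) forces $p'=p^*$ on $\mathcal E$. Strict complementarity thus implies $\mathcal E\subset\mathcal R^*$.

*Step 2. The utility gap.*

By Lemma 5.7, $\varepsilon$ is square integrable. By Lemma 5.8 and (5.12), so is $x_r$ for $r\in\mathcal E$. The sum $\sum_rn_rx_r^2$ is integrable as well. Hence (5.11) shows that $V$ is bounded for every $n^*\in\mathcal N^*$. It follows that $n_r(t)$ is bounded away from zero for every $r\in\mathcal R^*$.

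Apply (5.10) with the point $n^*\in\mathcal N^*$ nearest to $n(t)$. The Cauchy–Schwarz inequality and (5.9) give

$$
\Delta^2\le K\dot F\sum_r\frac{(n_r^*-n_r)^2}{n_r}\le K\dot F\Big(\Delta+\sum_{r\notin\mathcal R^*}n_r\Big).
$$

By (5.9), the last sum is at most $K\sqrt\Delta$. Thus $\dot\Delta\le-c\Delta^{3/2}$, and $\Delta=O(t^{-2})$.

If $\mathcal E=\mathcal R^*$, that sum is at most $Ke^{-2\gamma t}$. Then $\dot\Delta\le-c\Delta$ whenever $\Delta\ge e^{-2\gamma t}$, so $\Delta$ decays exponentially.

*Step 3. The state.*

Let $\rho(t)=1/t$ in general, and let $\rho(t)=e^{-ct}$ with $c$ small if $\mathcal E=\mathcal R^*$. By Step 2 and Lemmas 5.7 and 5.8, the left side of (5.9) and all $\pi_r$ with $r\in\mathcal E$ are $O(\rho)$. Also $\int_t^\infty\rho^2\le K\rho(t)$.

The flows converge to $\Lambda^\infty=(n_r^\infty y_r^*)_r$. For late $u$, the set $J(u)$ recurs at arbitrarily large times, so $\Lambda^\infty$ saturates it. Consequently $p(u)\cdot\Lambda^\infty=\sigma(p(u))$.

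Fix a late time $t$. Let $n^*\in\mathcal N^*$ be nearest to $n(t)$, let $\Lambda^*$ be the corresponding flow, and put $g=n^*-n^\infty$. The vector $g$ is supported on $\mathcal R^*$ and sums to zero on each $s$. On $\mathcal R^*$ we have $a_r(y_r-y_r^*)=-y_r^*\pi_r+O(\pi_r^2)$. Hence, for $u\ge t$,

$$
\frac d{du}\sum_ra_rg_r\log n_r(u)=p(u)\cdot(\Lambda^\infty-\Lambda^*)+O\big(|g|\rho(u)^2\big)\ge-K|g|\rho(u)^2.
$$

Integrate over $[t,\infty)$, and use $\log n_r(t)=\log n_r^*+O(\rho(t))$ on $\mathcal R^*$. This gives

$$
c|g|^2\le\sum_{r\in\mathcal R^*}a_r(n_r^*-n_r^\infty)\log\frac{n_r^*}{n_r^\infty}\le K|g|\rho(t).
$$

So $|n(t)-n^\infty|=O(\rho)$, and (5.9) gives $|\Lambda(t)-\Lambda^\infty|=O(\rho)$. This proves a) and b).

*Step 4. The lower bound.*

If strict complementarity fails, choose $r\in\mathcal E\setminus\mathcal R^*$. By a), $n_r(t)=O(1/t)$.

Suppose that $|\Gamma-\Gamma^*|=o(1/t)$. Lemma 5.8 and (5.12) then give $x_r=o(1/t)$. Since $x_r=\frac d{dt}\log n_r$, we get $\log n_r(t)=o(\log t)$, a contradiction.

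Finally, strong concavity and optimality of $\Gamma^*$ give $\operatorname{gap}\ge c|\Gamma-\Gamma^*|^2$. This proves c). ∎

## 6. Proof of Additional Lemmas

*Proof of Lemma 5.1.* a) If $U_r'(0)=\infty$, then $\Lambda_r>0$. Otherwise a small move toward a strictly positive feasible flow would improve the objective. So $p$ is finite, and the Karush–Kuhn–Tucker conditions give $q$. For $\Lambda'\in\mathcal C$ we have $p\cdot\Lambda'\le C\cdot q=p\cdot\Lambda$. Since $p_r>0$, route $r$ contains a link with $q_j>0$.

b) A saturated link $j$ carries a route $r$ with $\Lambda_r\ge C_j/|\mathcal R|$. Hence

$$
q_j\le p_r\le U_r'\big(C_j/(|\mathcal R|w_r)\big).
$$

This bounds $q$, and therefore $p$. If $n^i\to n>0$, every limit point of $(\Lambda(n^i),p(n^i))$ satisfies $p_r=U_r'(\Lambda_r/n_r)$ and $p\cdot\Lambda=\sigma(p)$. These conditions identify the unique solution of (1.1), which proves continuity.

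c) Let $n'\in\mathcal N$ be strictly positive, and evaluate $y$ and $p$ at $n$. Concavity gives $U_r(y')\le\phi_r(y_r)+p_ry'$ for all $y'\ge0$. Thus

$$
F(n')\le\sum_rn_r'\phi_r(y_r)+\sigma(p)=F(n)+\sum_r(n_r'-n_r)\phi_r(y_r).
$$

Exchange $n$ and $n'$, and use b). ∎

*Proof of Lemma 5.4.* Write $\Psi(m,p)$ for the objective in (5.5). The $\psi_r$ are continuous and bounded below, so $\Psi$ is jointly lower semicontinuous on $\mathbb R_+^T\times B$. It is continuous at $(m,p')$ when $p'\in\mathcal P^\circ$. In particular, the minimum is finite and attained.

A minimizer cannot have $p_r=p_r^-$ with $m_r>0$, since moving toward a point of $\mathcal P^\circ$ would have slope $-\infty$. Strict convexity gives uniqueness of $P_r(m)$. Convexity along segments ending in $\mathcal P^\circ$ shows that $G(m)=\inf_{p'\in\mathcal P^\circ}\Psi(m,p')$.

Suppose that $m^i\to m$, that all limit points of a sequence $z^i\in B$ lie in $\mathcal P$, and that

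$$
\limsup_i\Psi(m^i,z^i)\le\Psi(m,p')\qquad\text{for all }p'\in\mathcal P^\circ. \tag{6.1}
$$

By lower semicontinuity, $\Psi(m^i,z^i)\to G(m)$ and every limit point of $z^i$ is a minimizer. Hence $z_r^i\to P_r(m)$ whenever $m_r>0$.

a) Take $z^i$ to be a minimizer for $m^i$. Then (6.1) holds, and the continuity claims follow. For $m,m'$ with the same support,

$$
G(m')\le G(m)+\sum_{r:m_r>0}(m_r'-m_r)\psi_r(P_r(m)).
$$

Exchanging $m$ and $m'$ and using continuity gives the derivative.

b) Take $m^i=n_T(t_i)/M(t_i)$ and $z^i=p(t_i)$. Given $p'\in\mathcal P^\circ$, let $p^i$ be as in Lemma 5.3a. At time $t_i$, convexity gives

$$
n_r\psi_r(p_r^i)\ge n_r\psi_r(p_r)-\Lambda_r(p_r^i-p_r).
$$

Summing over $T$ and using (5.3), we get $\Psi(m^i,z^i)\le\Psi(m^i,p^i)\to\Psi(m,p')$. So (6.1) holds again. ∎

*Proof of Lemma 5.8.* As in (5.1),

$$
(\Lambda(n)-\Lambda(n'))\cdot(p(n)-p(n'))\ge0.
$$

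Since $p_r=U_r'(\Lambda_r/n_r)$ and $U_r''<0$, this implies $|\Lambda(n)-\Lambda(n')|\le K|n-n'|$ locally. So $\Lambda(t)$ and $p(t)$ are locally Lipschitz.

Let $b_r=1/|U_r''(y_r)|$, which converges to some $b_r^\infty>0$. With products of vectors taken coordinatewise, we have almost everywhere

$$
\dot\Lambda=-nv,\qquad v=b\dot\pi-yx.
$$

Let $L_J$ be the span of the rows of $A$ indexed by $J$. By Lemma 5.1a and (5.8), $\pi(t)\in L_{J(t)}$ at late times. All but countably many $t$ are accumulation points of $\{t':J(t')=J(t)\}$. Differentiating along this set shows that, at almost every late time,

$$
\pi,\dot\pi\in L_{J(t)},\qquad\dot\Lambda\perp L_{J(t)}. \tag{6.2}
$$

For $k\ge1$, define

$$
\omega_r^k=\min\{1,n_r/n_{(k)}\},\qquad\langle g,g'\rangle_k=\sum_r\omega_r^kg_rg_r'.
$$

Let $\|\cdot\|_k$ be the associated norm, and put $\|\cdot\|_0=0$. These norms are nondecreasing in $k$.

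Let $I$ be a set of $k-1$ largest routes, and let $g\in L_{J(t)}$. There is $g'\in L_{J(t)}$ that agrees with $g$ on $I$ and satisfies

$$
|g'|\le K|g_I|\le K\|g\|_{k-1}.
$$

The constant is uniform because there are finitely many pairs $(I,J)$. Outside $I$ we have $\omega_r^k=n_r/n_{(k)}$, so (6.2) gives $\langle v,g-g'\rangle_k=0$. Therefore

$$
|\langle v,g\rangle_k|\le K\|v\|_k\|g\|_{k-1}\qquad\text{for }g\in L_{J(t)}. \tag{6.3}
$$

Taking $g=\dot\pi$ gives

$$
c\|\dot\pi\|_k^2\le K\|x\|_k\|\dot\pi\|_k+K(\|\dot\pi\|_k+\|x\|_k)\|\dot\pi\|_{k-1}.
$$

Hence $\|\dot\pi\|_k\le K(\|x\|_k+\|\dot\pi\|_{k-1})$. By induction on $k$, $\|\dot\pi\|_k\le K\|x\|_k$.

From now on let $k\le|\mathcal E|$. By (5.7), at late times the $|\mathcal E|$ largest routes are those of $\mathcal E$, and $\omega_r^k\le K\varepsilon^2$ for $r\notin\mathcal E$. For $r\in\mathcal E$ we have $x_r=-b_r\pi_r+o(|\pi_r|)+O(\varepsilon)$. Consequently

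$$
\|x+b\pi\|_k\le o(1)\|\pi\|_k+K\varepsilon,\qquad\|\dot\pi\|_k+\|v\|_k\le K(\|\pi\|_k+\varepsilon). \tag{6.4}
$$

Now take $g=\pi$ in (6.3). By (6.4) and Young's inequality,

$$
\langle b\dot\pi,\pi\rangle_k=\langle yx,\pi\rangle_k+\langle v,\pi\rangle_k\le-c\|\pi\|_k^2+K\|\pi\|_{k-1}^2+K\varepsilon^2. \tag{6.5}
$$

Let $W_k=\langle b^\infty\pi,\pi\rangle_k$ and $W_0=0$. These functions are locally Lipschitz, including at times when the order of the routes changes. For $r\in\mathcal E$ we have $|\dot\omega_r^k|=o(1)\,\omega_r^k$, because $x\to0$ on $\mathcal E$. For $r\notin\mathcal E$ we have $|\dot\omega_r^k|\le K\varepsilon^2$. By (6.4), replacing $b$ by $b^\infty$ in (6.5) costs $o(1)(\|\pi\|_k^2+\varepsilon^2)$. Thus, at almost every late time,

$$
\dot W_k\le-cW_k+KW_{k-1}+K\varepsilon^2.
$$

For a sufficiently small $\delta>0$, the function $W=\sum_{k=1}^{|\mathcal E|}\delta^kW_k$ therefore satisfies $\dot W\le-cW+K\varepsilon^2$. Its last term shows that $W\ge c\sum_{r\in\mathcal E}\pi_r^2$. Gronwall's inequality proves the lemma. The initial term and the bounded initial time interval are absorbed into $K$, because $\varepsilon\ge e^{-\gamma}$ on $[0,1]$. ∎
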